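\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\leftm}{\{\!\!\{}
\newcommand{\rightm}{\}\!\!\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cM}{\mathcal{M}}

\title{Two lists of angles suffice: a short proof that the $(d-1)$-WL test\\ is complete for clouds of $d$-dimensional points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy, Rojas, Petrache and Barcel\'o proved that, for every $d\ge2$, three iterations of the $(d-1)$-WL test determine a finite subset of $\R^d$ up to isometry. We give a self-contained proof of this theorem in little more than a page, with one argument for all dimensions. From the colors we extract two lists of angles, measured from the two sides of an empty wedge. The smallest angle in these lists always belongs to a point on the outer side of the corresponding wall, so the points can be read off one at a time. The proof is constructive and needs no solid angles, forbidden regions or potential function. By a separate argument, we also show that two iterations already suffice.
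\end{abstract}

\section{Introduction}

{\bf Point clouds and their invariants.}
A \emph{point cloud} is a non-empty finite subset of $\R^d$. Many learning architectures see a cloud, such as a molecule, only through the distances between its points. What they compute is then invariant under isometries. One would also like it to be \emph{complete}, meaning that non-isometric clouds receive different values.

\medskip
{\bf The geometric WL test.}
The usual yardstick for these architectures is the Weisfeiler--Leman test \cite{WL,CFI}, run on the complete graph whose edges are labeled by distances. The test of order $\ell$, or $\ell$-WL, repeatedly refines a coloring of the $\ell$-tuples of points. Pozdnyakov and Ceriotti \cite{PC} showed that 1-WL is incomplete in $\R^3$. Delle Rose et al.~\cite{DKRPB} showed that $(d-1)$-WL is complete in $\R^d$ after three iterations.

The proof in \cite{DKRPB} treats $d=2$ and $d>2$ separately. It first recovers the distances to the barycenter. It then finds a simplicial cone with no points in its interior, by minimizing a solid angle. Finally, it grows a forbidden region by reflecting in the $d$ walls of the cone. To show that this region exhausts the space, it thickens the walls and bounds from below the increments of a potential function.

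\medskip
{\bf Our contribution.}
We keep the first of these steps and replace the other two.
\begin{itemize}
\item We use two walls in every dimension. Fixing $d-2$ points and projecting along their span leaves a plane, where an empty cone is found by minimizing an ordinary angle.
\item We do not iterate reflections. The smallest angle that a point makes with either wall reveals the position of that point (Lemma~\ref{l.rec}). We delete the point and repeat. A cloud of $n$ points is recovered in $n$ such steps, however thin the cone is.
\item As a supplement, we prove that the third iteration can be dropped (Theorem~\ref{t.two}). To our knowledge this is new. The short proof does not depend on it.
\end{itemize}

\medskip
{\bf Further related results.}
The barycenter identity, the use of profiles and the idea of an empty cone are all due to \cite{DKRPB}; we prove the versions we need. The closest later work is that of Garc\'ia, Montealegre, R\'ios-Wilson and Valenzuela \cite[Section~4.2]{GMRV}, who adapt \cite{DKRPB} to stable 2-WL colorings of graphs represented in $\R^3$. As summarized in their Section~1.2, they pass to labeled points in the plane perpendicular to one vertex, and then use intersection numbers and successive reflections. Our projection step thus appears there for $d=3$. We carry it out for all $d$ within three iterations, and Lemma~\ref{l.rec} takes the place of the successive reflections. Deleting an extreme entry from a list of measurements is a familiar device in the turnpike problem \cite{SSL}, where the choice of side requires backtracking. Here the side is forced.

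In $\R^3$, completeness is also known for 3-WL and for variants of 2-WL with extra geometric input \cite{HAGD,LWHZ}, for subgraph networks \cite{LWKZ}, and for a network with vector features \cite{DADM}. These results concern other tests or architectures.

\section{Formal Statement of the Main Result}

Double braces denote multisets. Let $S\subseteq\R^d$ be a cloud and $\ell\ge1$. For $\bx=(x_1,\dots,x_\ell)\in S^\ell$ and $y\in S$, replacing $x_i$ with $y$ gives the tuple $\bx[y/i]$. We use the same test as \cite{DKRPB}.

\medskip
{\bf Initial coloring.} The color $\chi^{(0)}_{\ell,S}(\bx)$ is the matrix $(\|x_i-x_j\|)_{i,j\le\ell}$.

\medskip
{\bf Iterative coloring.} For $t\ge0$, put
\begin{align*}
\chi^{(t+1)}_{1,S}(x)&=\Big(\chi^{(t)}_{1,S}(x),\ \leftm\big(\|x-y\|,\chi^{(t)}_{1,S}(y)\big)\mid y\in S\rightm\Big),\\
\chi^{(t+1)}_{\ell,S}(\bx)&=\Big(\chi^{(t)}_{\ell,S}(\bx),\ \leftm\big(\chi^{(t)}_{\ell,S}(\bx[y/1]),\dots,\chi^{(t)}_{\ell,S}(\bx[y/\ell])\big)\mid y\in S\rightm\Big)\qquad(\ell\ge2).
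\end{align*}
The output after $t$ iterations is $\cM^{(t)}_\ell(S)=\leftm\chi^{(t)}_{\ell,S}(\bx)\mid\bx\in S^\ell\rightm$.

\begin{Theorem}[Main Theorem, \cite{DKRPB}]\label{main}
Let $d\ge2$ and let $S\subseteq\R^d$ be a cloud. From $\cM^{(3)}_{d-1}(S)$ one can compute a cloud isometric to $S$.
\end{Theorem}

We rely on two facts of linear algebra. Two tuples in $\R^d$ with the same Gram matrix differ by an orthogonal map. The inner products of a vector with a given tuple determine its orthogonal projection onto the span of the tuple.

\medskip
{\bf Organization of the paper.}
Section~\ref{sec:plane} solves a reconstruction problem in the plane, and Section~\ref{sec:main} reduces Theorem~\ref{main} to it. These two sections contain the whole proof. Section~\ref{sec:two} gives the supplement on two iterations.

\section{Two lists of angles determine a cloud in the plane}\label{sec:plane}

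Let $\angle(p,q)\in[0,\pi]$ be the unsigned angle between two vectors, with $\angle(0,q)=0$.

\begin{Lemma}[The Reconstruction Lemma]\label{l.rec}
Let $u,v$ be a basis of a Euclidean plane. Let $T$ be a finite set of pairs $(p,h)$, where $p$ is a point of the plane and $h$ is a label. Assume that no such $p$ lies in the open cone $\{\lambda u+\mu v\mid\lambda,\mu>0\}$. Then $T$ can be computed from $u$, $v$ and the lists
\[
L_u=\leftm(h,\|p\|,\angle(p,u))\mid(p,h)\in T\rightm,\qquad
L_v=\leftm(h,\|p\|,\angle(p,v))\mid(p,h)\in T\rightm.
\]
\end{Lemma}

\begin{proof}
If the lists are empty, so is $T$. Otherwise, take an entry $(h,r,\alpha)$ whose angle $\alpha$ is the smallest in the two lists. By symmetry, assume that it is in $L_u$. Identify the plane with $\mathbb{C}$ so that $u$ has argument $0$ and $v$ has argument $\theta\in(0,\pi)$. The entry comes from some $(p,h)\in T$ with $p=re^{\pm i\alpha}$.

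We claim that $p=re^{-i\alpha}$ (see Figure~\ref{fig}). If not, then $p=re^{i\alpha}$ with $r>0$ and $0<\alpha<\pi$. As $p$ is outside the open cone, $\alpha\ge\theta$. But then $L_v$ contains the angle $\angle(p,v)=\alpha-\theta<\alpha$, a contradiction.

We have found an element $(p,h)$ of $T$. Compute its entry in each list, delete one copy of that entry, and apply induction to $T\setminus\{(p,h)\}$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.75]
\fill[red!20] (0,0) -- (0:3.2) arc (0:25:3.2) -- cycle;
\draw[thick,->] (0,0) -- (0:3.4) node[right] {$u$};
\draw[thick,->] (0,0) -- (25:3.4) node[right] {$v$};
\draw[dashed] (0,0) -- (50:2.2);
\draw[dashed] (0,0) -- (-50:2.2);
\draw[fill=white] (50:2.2) circle (2.5pt) node[above right] {$re^{i\alpha}$};
\fill (-50:2.2) circle (2.5pt) node[right] {$re^{-i\alpha}$};
\node[left] at (0,0) {$0$};
\end{tikzpicture}
\caption{The shaded cone is empty. The white candidate would make an angle smaller than $\alpha$ with $v$.}
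\label{fig}
\end{figure}

\section{Proof of Main Theorem for all $d\ge2$}\label{sec:main}

Translate $S$ so that $\sum_{y\in S}y=0$, which changes no color. Abbreviate $\chi^{(t)}=\chi^{(t)}_{d-1,S}$ and $n=|S|$. We write a tuple $\bx\in S^{d-1}$ as $(\bw,u)$, where $\bw\in S^{d-2}$ is empty if $d=2$.

The color $\chi^{(t+1)}(\bx)$ determines all earlier colors of $\bx$, as well as the multiset
\begin{equation}\label{eq:update}
\leftm\big(\|y-x_1\|,\dots,\|y-x_{d-1}\|,\ \chi^{(t)}(\bw,y)\big)\mid y\in S\rightm.
\end{equation}
For $d=2$ this is the definition. For $d>2$, the distance $\|y-x_i\|$ is an entry of $\chi^{(0)}(\bx[y/j])$ for any $j\ne i$.

Let $G(\cdot)$ denote the Gram matrix of a tuple. Define the \emph{profile} of $\bx$ as
\[
D(\bx)=\leftm\big(\|y\|,\langle y,x_1\rangle,\dots,\langle y,x_{d-1}\rangle\big)\mid y\in S\rightm.
\]
The \emph{record} of $(\bw,u,v)\in S^d$ is the triple $\big(G(\bw,u,v),D(\bw,u),D(\bw,v)\big)$.

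\begin{Lemma}[The Initialization Lemma]\label{l.init}
Given $\cM^{(1)}_{d-1}(S)$, the following hold for every $\bx=(\bw,u)\in S^{d-1}$.
\begin{enumerate}[(a)]
\item $\chi^{(1)}(\bx)$ determines $G(\bx)$.
\item $\chi^{(2)}(\bx)$ determines $D(\bx)$.
\item $\chi^{(3)}(\bx)$ determines the multiset of the records of $(\bw,u,v)$, for $v\in S$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Put $\Gamma=\sum_{y\in S}\|y\|^2$. By \eqref{eq:update}, the color $\chi^{(1)}(\bx)$ gives $n$ and the numbers
\[
f(x_i)=\sum_{y\in S}\|x_i-y\|^2=n\|x_i\|^2+\Gamma.
\]
The average of $f(x_1)$ over all $\bx\in S^{d-1}$ is $2\Gamma$, and it can be computed from $\cM^{(1)}_{d-1}(S)$. So we know each $\|x_i\|$. Norms and distances give inner products, since $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$.

(b) Take \eqref{eq:update} with $t=1$. In each entry, (a) extracts $\|y\|$ from $\chi^{(1)}(\bw,y)$, and the distances then give the inner products $\langle y,x_i\rangle$.

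(c) Take \eqref{eq:update} with $t=2$. As in (b), the entry of $y=v$ gives $\|v\|$ and all $\langle v,x_i\rangle$, which complete $G(\bx)$ to $G(\bw,u,v)$. The two profiles come from (b), applied to $\chi^{(2)}(\bw,u)$ and $\chi^{(2)}(\bw,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The multiset $\cM^{(3)}_{d-1}(S)$ determines $\cM^{(1)}_{d-1}(S)$, so Lemma~\ref{l.init} applies. Whenever we know the Gram matrix of a tuple, we may assume that we know the tuple itself, after applying an orthogonal map to $S$.

\medskip
{\bf Case 1:} \emph{$S$ does not span $\R^d$.}
For any $\bx\in S^{d-1}$, from $G(\bx)$ and $D(\bx)$ we get the projections of the points of $S$ onto the span of $\bx$. By Pythagoras, we also get their distances to this span. We are in Case~1 exactly when all these distances vanish for some $\bx$. The projections are then the points of $S$.

\medskip
{\bf Case 2:} \emph{$S$ spans $\R^d$.}
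For a basis $(\bw,u,v)\in S^d$, let $W$ be the span of $\bw$, and let $\bar y$ denote the projection of $y$ onto the plane $W^\perp$. The angle $\angle(\bar u,\bar v)$ depends only on $G(\bw,u,v)$. Among all records with an invertible Gram matrix, choose one that minimizes this angle, and fix the positions of $\bw,u,v$.

No $y\in S$ has $\bar y$ in the open cone spanned by $\bar u$ and $\bar v$, since $(\bw,u,y)$ would be a basis with a smaller angle. Give $\bar y$ the label $h=y-\bar y\in W$. The entry of $y$ in $D(\bw,u)$ determines $h$, through the inner products with $\bw$. It therefore determines
\[
\|\bar y\|^2=\|y\|^2-\|h\|^2\qquad\text{and}\qquad\langle\bar y,\bar u\rangle=\langle y,u\rangle-\langle h,u\rangle,
\]
and hence $\angle(\bar y,\bar u)$. Thus $D(\bw,u)$ gives the list $L_{\bar u}$ of the set $T=\{(\bar y,y-\bar y)\mid y\in S\}$. Likewise, $D(\bw,v)$ gives $L_{\bar v}$. Lemma~\ref{l.rec} returns $T$, and $S=\{p+h\mid(p,h)\in T\}$.
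\end{proof}

\section{On the distinguishing power of two iterations}\label{sec:two}

The proof of the Main Theorem is complete. A somewhat longer argument gives more.

\begin{Theorem}\label{t.two}
Let $d\ge2$. If two clouds $S,S'\subseteq\R^d$ satisfy $\cM^{(2)}_{d-1}(S)=\cM^{(2)}_{d-1}(S')$, then they are isometric.
\end{Theorem}

Two iterations locate each point up to reflection in one hyperplane. We show that a wrong choice of sides would produce a graph of farthest pairs with all degrees even, although this graph must have a leaf. Comparing distances across a hyperplane is an idea from the one-iteration theorem for $d$-WL in \cite{DKRPB}. Our first lemma is a variant of the hyperplane-rotation argument used there. The second orders farthest pairs by their supporting directions, as in the method of rotating calipers \cite{Tou}.

As before, $W$ is the span of a tuple $\bw$, and $\bar y$ is the projection of $y$ onto $W^\perp$. Let $\delta(y)=(\|y-w_i\|)_i$ be the tuple of distances from $y$ to $\bw$.

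\begin{Lemma}[The Hinge Lemma]\label{l.hinge}
If a cloud $S$ spans $\R^d$, there are a linearly independent tuple $\bw\in S^{d-2}$ and a vector $g\in W$ such that $\langle g,w_i\rangle=1$ for all $i$, and $\langle g,y\rangle<1$ for all $y\in S\setminus W$.
\end{Lemma}

\begin{proof}
Start with the empty tuple and $g=0$, and add one point at a time. Given $\bw$ and $g$, let $w\in S\setminus W$ minimize the positive quantity $c(y)=(1-\langle g,y\rangle)/\|\bar y\|$. Put $g^*=g+c(w)\,\bar w/\|\bar w\|$. Then $g^*\in W+\R w$, and $g^*$ has inner product $1$ with $w$ and with every $w_i$. If $y\in S$ is outside $W+\R w$, then $\bar y$ is not parallel to $\bar w$, so
\[
\langle g^*,y\rangle<\langle g,y\rangle+c(w)\|\bar y\|\le1.
\]
Hence we can continue with $(\bw,w)$ and $g^*$.
\end{proof}

For non-empty finite sets $A$ and $B$, a pair $(a,b)\in A\times B$ is \emph{farthest} if it maximizes $\|a-b\|$.

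\begin{Lemma}[The Leaf Lemma]\label{l.leaf}
Let $w_1,\dots,w_{d-2}\in\R^d$ be linearly independent, let $g\in W$ satisfy $\langle g,w_i\rangle=1$ for all $i$, and let $H\supseteq W$ be a hyperplane. Let $A,B\subseteq\{z\mid\langle g,z\rangle<1\}$ be non-empty finite sets lying strictly on opposite sides of $H$. If $\delta$ is constant on $A$ and constant on $B$, then some point belongs to exactly one farthest pair.
\end{Lemma}

\begin{proof}
For $z\in A\cup B$, put $\hat z=\bar z/(1-\langle g,z\rangle)$. Take distinct $a,a_1\in A$, and let $s=(\|a\|^2-\|a_1\|^2)/2$. Since $\delta(a)=\delta(a_1)$, we have $\langle a-a_1,w_i\rangle=s$ for all $i$, so the projection of $a-a_1$ onto $W$ is $sg$. Therefore $\langle\bar z,a-a_1\rangle=\langle z,a-a_1\rangle-s\langle g,z\rangle$, which rearranges to
\[
\langle\hat z,a-a_1\rangle=s+\frac{\|z-a_1\|^2-\|z-a\|^2}{2(1-\langle g,z\rangle)}.
\]
Let $(a,b)$ be a farthest pair. The right-hand side exceeds $s$ for $z=a$ and is at most $s$ for $z=b$. So $a$ is the unique maximizer of $\langle\hat a-\hat b,\cdot\rangle$ on $A$. By symmetry, $b$ is its unique minimizer on $B$.

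Let $\nu$ be a normal of $H$ pointing towards $A$, and let $\xi$ span the line $H\cap W^\perp$. The vector $\hat a-\hat b$ lies in $W^\perp$ and has positive inner product with $\nu$. It is thus a positive multiple of $\nu+\tau\xi$ for some real $\tau$, which we call the \emph{slope} of $(a,b)$. For $a\in A$, let $I_a$ be the set of all $\tau$ for which $a$ is the unique maximizer of $\langle\nu+\tau\xi,\cdot\rangle$ on $A$. Define $J_b$ for $b\in B$ in the same way, with minimizers. The sets $I_a$ are pairwise disjoint intervals, and so are the sets $J_b$. The slope of a farthest pair $(a,b)$ lies in $I_a\cap J_b$.

Take a farthest pair $(a,b)$ with the smallest slope $\tau$. If the lemma fails, there are farthest pairs $(a,b_1)$ and $(a_1,b)$ with $b_1\ne b$ and $a_1\ne a$. Let $\tau_1$ and $\tau_2$ be their slopes. If $\tau\le\tau_1\le\tau_2$, then $\tau_1\in J_b\cap J_{b_1}$. If $\tau\le\tau_2\le\tau_1$, then $\tau_2\in I_a\cap I_{a_1}$. Both are impossible.
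\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.two}]
Put both barycenters at the origin. Case~1 of Section~\ref{sec:main} used only two iterations, so we may assume that $S$ spans $\R^d$. Take $\bw$ and $g$ from Lemma~\ref{l.hinge}, and any $u\in S\setminus W$. Let $R$ be the reflection in the hyperplane $H=W+\R u$. Some tuple of $S'$ has the same color as $(\bw,u)$ after two iterations. By Lemma~\ref{l.init}(a), after applying an orthogonal map to $S'$, this tuple is $(\bw,u)$ itself.

By \eqref{eq:update} with $t=1$, there is a bijection $y\mapsto y'$ from $S$ to $S'$ that preserves the distances to $\bw$ and $u$ and satisfies $\chi^{(1)}_{d-1,S}(\bw,y)=\chi^{(1)}_{d-1,S'}(\bw,y')$. Lemma~\ref{l.init}(a) gives $\|y'\|=\|y\|$, so $y'\in\{y,Ry\}$. For a finite set $X$, write
\[
E_X(y)=\leftm(\delta(z),\|y-z\|)\mid z\in X\rightm.
\]
Then $E_S(y)=E_{S'}(y')$, by \eqref{eq:update} with $t=0$. Also $E_X(Ry)=E_{RX}(y)$, since $R$ fixes $\bw$.

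The bijection maps $F=S\cap RS$ onto itself. Split $S\setminus F$ into the set $P$ of points with $y'=y$ and the set $Q$ of points with $y'=Ry$. Then
\[
S=F\sqcup P\sqcup Q,\qquad S'=F\sqcup P\sqcup RQ,\qquad RS'=F\sqcup RP\sqcup Q.
\]
If $P$ or $Q$ is empty, we are done. Suppose that neither is. We have $E_S(p)=E_{S'}(p)$ for $p\in P$, and $E_S(q)=E_{RS'}(q)$ for $q\in Q$. Cancelling the common parts gives
\begin{equation}\label{eq:even}
E_Q(p)=E_{RQ}(p)\quad(p\in P\cup RP),\qquad E_P(q)=E_{RP}(q)\quad(q\in Q\cup RQ),
\end{equation}
where the equalities at reflected points follow by applying $R$.

Let $P_0\subseteq P$ and $Q_0\subseteq Q$ be non-empty level sets of $\delta$ on $P$ and $Q$. They avoid $H$, because $S\cap H\subseteq F$. Let $A$ be the part of $P_0\sqcup RP_0$ on one side of $H$, and let $B$ be the part of $Q_0\sqcup RQ_0$ on the other side. Since $Rg=g$, these sets satisfy the hypotheses of Lemma~\ref{l.leaf}.

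Let $\rho$ be the length of a farthest pair, and let $a\in A$. By \eqref{eq:even}, an even number of points of $Q_0\sqcup RQ_0=B\sqcup RB$ are at distance $\rho$ from $a$. None of them is in $RB$, because $\|a-Rb\|<\|a-b\|\le\rho$ for $b\in B$. So $a$ belongs to an even number of farthest pairs. By symmetry, so does every $b\in B$. This contradicts Lemma~\ref{l.leaf}.
\end{proof}

\section{Conclusion and open problems}

Once the barycenter is known, the completeness of $(d-1)$-WL in $\R^d$ comes down to one observation about the smallest angle in two lists. An argument with farthest pairs saves a further iteration. We do not know whether a single iteration suffices, even for $d=2$. Our arguments also do not address whether the order $d-1$ can be lowered, and in particular the question from \cite{DKRPB} of whether 2-WL is complete in $\R^4$ and $\R^5$.

\end{document}
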